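# Note on the Number of Elementary Steps in an Optimal Deflation of Quadratic Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tisseur, Garvey and Munro deflate two eigenvalues of a quadratic matrix polynomial $Q$ by one elementary structure-preserving transformation, and Liang studied how to minimize its condition number. We ask what is lost by taking only one step. Let $Q$ be real symmetric of order $n\ge2$, with nonsingular leading coefficient $M$. We determine the least number of elementary factors of every structure-preserving transformation, up to a congruence. It is at most $n+1$ unless $Q=(\lambda-\mu)^2M$. Next let $\lambda_1\neq\lambda_2$ be real eigenvalues of opposite types, or simple conjugate eigenvalues. We show that the least condition number of any transformation deflating them has the order of $\sup_\mu|(\mu-\lambda_1)(\mu-\lambda_2)|/\|Q(\mu)\|$, and that two elementary steps attain this order. The implied factors do not depend on $n$. They are polynomial in the reciprocal gap and in the norms of the coefficients, of $M^{-1}$ and of the two normalized eigenvectors. The best single step obeys the same formula with $Q$ compressed to the two eigenvectors. It can be arbitrarily worse, or fail to exist.

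**AMS subject classifications:** 65F35, 65F15, 15A22, 15A63

**Key words:** deflation, quadratic matrix polynomials, structure-preserving transformation, condition number, pivoting, Cartan–Dieudonné theorem.

## 1 Introduction

Consider a quadratic matrix polynomial
$$Q(\lambda)=\lambda^2M+\lambda C+K,$$
where $M,C,K\in\mathbb R^{n\times n}$ are symmetric, $M$ is nonsingular, and $n\ge2$. To deflate two eigenvalues $\lambda_1,\lambda_2$ means to pass to an isospectral polynomial $Q_d(\lambda)\oplus q(\lambda)$, in which the scalar quadratic $q$ has the roots $\lambda_1,\lambda_2$. A congruence can do this only if the two eigenvectors are parallel. Otherwise one first makes them parallel by a structure-preserving transformation (SPT), which acts on a linearization of order $2n$.

Garvey, Friswell and Prells [2] introduced SPTs, together with the elementary ones, which are rank-two modifications of the identity. Tisseur, Garvey and Munro [10] showed that one elementary SPT makes the eigenvectors parallel, provided that a certain discriminant does not vanish. Liang [6] reduced the choice of the best conditioned member of their family to an optimization problem in three variables. General SPTs were parameterized by Garvey, Tisseur and Wang [3], and related reductions by block Krylov matrices appear in [8].

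The optimization in [6] ranges over single elementary transformations, so it suggests a further question:

> How small can the condition number of a deflation be when all SPTs are allowed, and how many elementary steps does it take to get there?

We have not found this question in the literature. We answer it in two parts. First, unless $Q=(\lambda-\mu)^2M$, every SPT is a product of at most $n+1$ elementary ones and a congruence, and we find the exact number needed. Second, for the pairs specified in Section 2, two steps already come within a factor of the optimum that depends only on the scaling of $Q$ and of the pair. One step does not. The first of the two steps acts as a pivot, and it removes the breakdown of the method of [10] whenever a deflation exists at all.

The first part is modelled on Scherk's refinement [9] of the Cartan–Dieudonné theorem. The idea of obtaining a factorization from a flag of nondegenerate subspaces comes from the treatment of that theorem by the Wall form (see [7]). The additional difficulty here is that every partial product must define a quadratic matrix polynomial.

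Section 2 states the results. Section 3 describes SPTs by subspaces, and Section 4 counts their elementary factors. Section 5 estimates the one-step optimum and bounds the general optimum from below. Section 6 constructs the pivot and gives an example. Section 7 contains some remarks.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $\sigma_{\min}$ for the smallest singular value, $\kappa_2(T)=\|T\|\|T^{-1}\|$, and $\otimes$ for the Kronecker product. The symbol $(y;x)$ denotes $y$ stacked on $x$. The transpose $^{\mathrm T}$ never includes conjugation. A real subspace is identified with its complexification when complex vectors are involved. We put $1/0=\inf\emptyset=\infty$.

## 2 Formulate the problem

Associate with $Q$ the matrices
$$H=\begin{bmatrix}0&M\\M&C\end{bmatrix},\quad G=\begin{bmatrix}M&0\\0&-K\end{bmatrix},\quad A=H^{-1}G=\begin{bmatrix}-M^{-1}C&-M^{-1}K\\I&0\end{bmatrix}.$$
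A nonsingular $T\in\mathbb R^{2n\times2n}$ is an *SPT* for $Q$ if $T^{\mathrm T}HT$ and $T^{\mathrm T}GT$ are the matrices $\widetilde H,\widetilde G$ of another symmetric quadratic $\widetilde Q$. The *congruences* $I_2\otimes P$, with $P$ nonsingular, are SPTs. An SPT is *elementary* if
$$T=I_{2n}+(I_2\otimes a)B^{\mathrm T},\qquad a\in\mathbb R^n,\quad B\in\mathbb R^{2n\times2}.$$

The *length* $\operatorname{len}(T)$ is the least $k\ge0$ such that $T=T_1\cdots T_k(I_2\otimes P)$, where each $T_j$ is an elementary SPT for the polynomial produced by $T_1\cdots T_{j-1}$. It is $\infty$ if there is no such $k$. Put
$$S(a)=\begin{bmatrix}a^{\mathrm T}Ma&\frac12a^{\mathrm T}Ca\\ \frac12a^{\mathrm T}Ca&a^{\mathrm T}Ka\end{bmatrix}.$$
The rank condition (2.4) of [6] is equivalent to $\det S(a)\ne0$.

**Theorem 2.1.** *Let $T$ be an SPT for $Q$, let $\mathcal W$ be the range of its lower left $n\times n$ block, and let $r=\dim\mathcal W$.*

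*(a) If $r=0$, or if $\det S(a)\neq0$ for some $a\in\mathcal W$, then $\operatorname{len}(T)=r$.*

*(b) Otherwise $\operatorname{len}(T)=r+2$, except that $\operatorname{len}(T)=\infty$ when $Q=(\lambda-\mu)^2M$ for some $\mu\in\mathbb R$.*

*In particular, $\operatorname{len}(T)\le n+1$ unless $Q=(\lambda-\mu)^2M$.*

For deflation, fix eigenpairs $(\lambda_1,x_1),(\lambda_2,x_2)$ with $\lambda_1\ne\lambda_2$, and assume one of the following.

- They are real and of opposite types, that is, the numbers $x_i^{\mathrm T}Q'(\lambda_i)x_i$ are nonzero and have opposite signs.
- They are complex conjugate and $x_1^{\mathrm T}Q'(\lambda_1)x_1\ne0$. The last condition always holds for a simple eigenvalue.

Write $p(\lambda)=(\lambda-\lambda_1)(\lambda-\lambda_2)$. By scaling the eigenvectors, and replacing $Q$ by $-Q$ if necessary, we arrange that
$$x_i^{\mathrm T}Q'(\lambda_i)x_i=p'(\lambda_i),\qquad i=1,2.\tag{2.1}$$

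The vectors $v_i=(\lambda_ix_i;x_i)$ are eigenvectors of $A$. For an SPT we have $T^{-1}v_i=(\lambda_i\widetilde x_i;\widetilde x_i)$, where $\widetilde x_i$ is an eigenvector of $\widetilde Q$. We call $T$ a *deflation* if $\widetilde x_1$ and $\widetilde x_2$ are parallel.

Let $\kappa^*$ be the infimum of $\kappa_2(T)$ over all deflations, and $\kappa^{(k)}$ the infimum over those of length at most $k$. The minimum sought in [6] is at least $\kappa^{(1)}$, and Theorem 2.1 gives $\kappa^*=\kappa^{(n+1)}$. With $X=[x_1\ \ x_2]$, define
$$\omega=\inf_{\mu}\frac{\|Q(\mu)\|}{|p(\mu)|},\qquad \omega_X=\inf_{\mu}\frac{\|X^{\mathrm T}Q(\mu)X\|}{|p(\mu)|},$$
where $\mu$ ranges over $\mathbb C\setminus\{\lambda_1,\lambda_2\}$. The scaling of the data is measured by
$$\rho=\max\left\{2,\ \|M\|,\ \|M^{-1}\|,\ \|C\|,\ \|K\|,\ \|x_1\|,\ \|x_2\|,\ |\lambda_1-\lambda_2|^{-1}\right\}.$$
Nothing is assumed about the other eigenvalues.

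**Theorem 2.2.** *There is an absolute constant $c$ such that, for every $Q$ and every pair as above,*
$$\frac{\rho^{-c}}{\omega_X}\le\kappa^{(1)}\le\frac{\rho^c}{\omega_X},\qquad\qquad\frac{\rho^{-c}}{\omega}\le\kappa^*\le\kappa^{(2)}\le\frac{\rho^c}{\omega}.$$
*If $\omega>0$, then $Q$ is transformed to $Q_d\oplus(\pm p)$ by a product $T_1T_2(I_2\otimes P)$ of two elementary SPTs and a congruence, with*
$$\kappa_2(T_1)\le\rho^c,\qquad\kappa_2(T_2)\le\rho^c/\omega,\qquad\kappa_2(P)\le\rho^c.$$

By (2.1), $x_i^{\mathrm T}Q(\mu)x_i/p(\mu)\to1$ as $\mu\to\lambda_i$. Also $Q(\mu)/p(\mu)\to M$ as $\mu\to\infty$. Hence the theorem gives an exact description of breakdown.

**Corollary 2.3.** *A deflation exists if and only if $Q(\mu)\ne0$ for all $\mu\notin\{\lambda_1,\lambda_2\}$, and then there is one of length at most two. One of length at most one exists if and only if $X^{\mathrm T}MX\neq0$ and $X^{\mathrm T}Q(\mu)X\ne0$ for all such $\mu$.*

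## 3 Parameterize the transformations

Let $\mathcal L\subset\mathbb R^{2n}$ be an $n$-dimensional subspace with basis matrix $Y$. We call $\mathcal L$ *neutral* if $Y^{\mathrm T}HY=0$. In that case $\mathcal L=\ker Y^{\mathrm T}H$. A neutral subspace is *regular* if $Y^{\mathrm T}GY$ is nonsingular, or equivalently, if no nonzero $v\in\mathcal L$ has $Av\in\mathcal L$. The range $\mathcal L_0$ of $Y_0=(M^{-1};0)$ is regular. We use the metric
$$d(\mathcal L,\mathcal L')=n-\dim(\mathcal L\cap\mathcal L').$$

Part (a) of the next lemma restates the description of symmetric polynomials by self-adjoint triples [4]. Its use for isospectral quadratics is well known; see [1, 5].

**Lemma 3.1.** *(a) The SPTs for $Q$ are exactly the matrices $T$ with*
$$T^{-1}=\begin{bmatrix}Y^{\mathrm T}HA\\Y^{\mathrm T}H\end{bmatrix},\tag{3.1}$$
*where $Y$ is a basis matrix of a regular subspace. That subspace is $T\mathcal L_0$, and $\widetilde M=(Y^{\mathrm T}GY)^{-1}$. Replacing $Y$ by $YP^{-\mathrm T}$ replaces $T$ by $T(I_2\otimes P)$.*

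*(b) $T$ is elementary if and only if $\operatorname{rank}(Y-Y_0)\le1$.*

*(c) $\operatorname{len}(T)$ is the least $k$ for which there are regular subspaces $\mathcal L_0,\mathcal L_1,\dots,\mathcal L_k=T\mathcal L_0$ with $d(\mathcal L_{j-1},\mathcal L_j)\le1$.*

*Proof.* (a) Denote the right side of (3.1) by $R$. Then
$$RH^{-1}R^{\mathrm T}=\begin{bmatrix}*&Y^{\mathrm T}GY\\Y^{\mathrm T}GY&0\end{bmatrix}$$
is nonsingular. So $T=R^{-1}$ exists, and the inverse $T^{\mathrm T}HT$ of this matrix has the required form, with $\widetilde M=(Y^{\mathrm T}GY)^{-1}$. The second block row of $T^{-1}AT$ is $[I\ \ 0]$. Hence the symmetric matrix $T^{\mathrm T}GT=(T^{\mathrm T}HT)(T^{-1}AT)$ has first block row $[\widetilde M\ \ 0]$, as required.

Conversely, for an SPT $T$, the matrix $Y=T(\widetilde M^{-1};0)$ spans a regular subspace and satisfies (3.1). The other assertions follow from (3.1).

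(b) The matrices $T-I$ and $T^{-1}-I$ have the same range, and
$$T^{-1}-I=\big((Y-Y_0)^{\mathrm T}G;\ (Y-Y_0)^{\mathrm T}H\big).$$
This range lies in that of $I_2\otimes a$ exactly when the range of $(Y-Y_0)^{\mathrm T}$ lies in $\operatorname{span}\{a\}$.

(c) A subspace $\mathcal L$ has a basis $Y$ with $\operatorname{rank}(Y-Y_0)\le1$ exactly when $d(\mathcal L_0,\mathcal L)\le1$. An SPT maps the regular subspaces of $\widetilde Q$ onto those of $Q$ and preserves $d$. So (b) applies at each step. By (a), two SPTs with the same subspace differ by a congruence. □

Next we give coordinates for neutral subspaces. For $U\in\mathbb R^{n\times r}$ of full column rank and $N\in\mathbb R^{r\times r}$ with $N+N^{\mathrm T}=U^{\mathrm T}CU$, put
$$\mathcal L(U,N)=\{(y;U\xi):\ U^{\mathrm T}My+N\xi=0\},\qquad\Gamma=\begin{bmatrix}U^{\mathrm T}MU&N\\N^{\mathrm T}&U^{\mathrm T}KU\end{bmatrix}.\tag{3.2}$$

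**Lemma 3.2.** *The neutral subspaces whose lower blocks fill the range of $U$ are exactly the subspaces $\mathcal L(U,N)$. They satisfy $d(\mathcal L_0,\mathcal L(U,N))=r$. Moreover, $\mathcal L(U,N)$ is regular if and only if $\Gamma$ is nonsingular.*

*Proof.* Since $U^{\mathrm T}M$ has rank $r$, the subspace $\mathcal L(U,N)$ has dimension $n$, every $\xi$ occurs in it, and it meets $\mathcal L_0$ in dimension $n-r$. Its vectors satisfy
$$v^{\mathrm T}Hv=-2\xi^{\mathrm T}N\xi+\xi^{\mathrm T}U^{\mathrm T}CU\xi=0.$$

Conversely, let $\mathcal L$ be neutral with these lower blocks. Choose $V$ so that the columns of $(V;U)$ lie in $\mathcal L$, and put $N=V^{\mathrm T}MU+U^{\mathrm T}CU$. From $(V;U)^{\mathrm T}H(V;U)=0$ we get $N+N^{\mathrm T}=U^{\mathrm T}CU$. From $(V;U)^{\mathrm T}Hv=0$ for $v\in\mathcal L$ we get $\mathcal L\subset\mathcal L(U,N)$, and the dimensions agree.

Finally,
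$$A(y;x)=\big(-M^{-1}(Cy+Kx);\ y\big).\tag{3.3}$$
So $v$ and $Av$ both lie in $\mathcal L(U,N)$ exactly when $v=(U\zeta;U\xi)$ with $\Gamma(\zeta;\xi)=0$. □

For $U=a\neq0$ we must have $N=\frac12a^{\mathrm T}Ca$, and then $\Gamma=S(a)$. We denote this subspace by $\mathcal L(a)$.

## 4 Count the factors

For a matrix $\Gamma$ of order $2r$ and a matrix $V$ with $r$ rows, write
$$\Gamma[V]=(I_2\otimes V)^{\mathrm T}\Gamma(I_2\otimes V).$$
The following lemma says that if an elimination with $2\times2$ pivots of this kind can be started, then some such elimination can be completed.

**Lemma 4.1.** *Let $\Gamma\in\mathbb R^{2r\times2r}$ be symmetric and nonsingular, and let $\det\Gamma[x]\neq0$ for some $x\in\mathbb R^r$. Then there is a nonsingular $V\in\mathbb R^{r\times r}$ such that $\Gamma[V_j]$ is nonsingular for $j=1,\dots,r$, where $V_j$ consists of the first $j$ columns of $V$.*

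*Proof.* The case $r=1$ is trivial. For $r\ge2$ we first show that $\Gamma[V]$ is nonsingular for some $V\in\mathbb R^{r\times2}$. This is clear for $r=2$. Suppose it fails for some $r\ge3$.

Among the $r\times2$ matrices of rank two, those that maximize $\operatorname{rank}\Gamma[V]$ form a nonempty open set. Take $V$ in this set, take $0\ne h=(h_1;h_2)\in\ker\Gamma[V]$, and put $v=(Vh_1;Vh_2)\neq0$. The rank is constant near $V$, so $h$ extends smoothly to a null vector of $\Gamma[V+\theta V']$ for small $\theta$. Differentiating at $\theta=0$ and multiplying by $h^{\mathrm T}$ gives
$$v^{\mathrm T}\Gamma\,(V'h_1;V'h_2)=0\qquad\text{for all }V'\in\mathbb R^{r\times2}.$$

If $h_1,h_2$ were independent, this would give $\Gamma v=0$, which is impossible. Hence $v=\nu\otimes x$, where $0\ne\nu\in\mathbb R^2$ and $0\ne x\in\operatorname{range}V$. Write $\Gamma_{ij}$ for the $r\times r$ blocks of $\Gamma$. The last identity becomes
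$$\big(\nu_1^2\Gamma_{11}+\nu_1\nu_2(\Gamma_{12}+\Gamma_{21})+\nu_2^2\Gamma_{22}\big)x=0.\tag{4.1}$$
Thus $\Gamma v=(\nu_2\varphi;-\nu_1\varphi)$ for some $\varphi\ne0$. From $\Gamma[V]h=0$ we get $V^{\mathrm T}\varphi=0$, so
$$x\in\operatorname{range}V\subset\{\varphi\}^\perp,\qquad\Gamma[x]\nu=0.$$

We now count the planes $\operatorname{range}V$ that can arise in this way.

- The direction of $x$ lies in the proper algebraic set $\det\Gamma[x]=0$, which has projective dimension at most $r-2$.
- For a given $x$, at most two directions $\varphi$ occur. Indeed, (4.1) holds either for at most two directions $\nu$ or for all $\nu$. In the latter case $\Gamma_{11}x=\Gamma_{22}x=0$ and $\Gamma_{21}x=-\Gamma_{12}x$, so $\varphi=\Gamma_{12}x$ for every $\nu$.
- For given $x$ and $\varphi$, the planes form a projective space of dimension $r-3$.

So these planes lie in a semialgebraic set of dimension at most $2r-5$. But they fill a nonempty open subset of the Grassmannian, which has dimension $2r-4$. This contradiction proves the claim.

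Now $\det\Gamma[V_1]$ and $\det\Gamma[V_2]$ are nonzero polynomials in $V_2$, so some $V_2$ makes both nonzero. After a change of basis, $V_2=[e_1\ \ e_2]$. Let $\Gamma'$ be the Schur complement obtained by eliminating the rows and columns $1$ and $r+1$. It is symmetric and nonsingular, and
$$\det\Gamma[1\oplus V']=\det\Gamma[e_1]\,\det\Gamma'[V']$$
for every $V'$ with $r-1$ rows. In particular $\det\Gamma'[e_1]\ne0$. Induction applied to $\Gamma'$ completes the proof. □

*Proof of Theorem 2.1.* Write $\mathcal L=T\mathcal L_0=\mathcal L(U,N)$, where $\operatorname{range}U=\mathcal W$. Lemmas 3.1 and 3.2 give $\operatorname{len}(T)\ge r$, with equality when $r=0$.

(a) Let $r\geq1$. The matrix in (3.2) satisfies $\Gamma[x]=S(Ux)$, so Lemma 4.1 applies. The subspaces
$$\mathcal L_j=\mathcal L(UV_j,\ V_j^{\mathrm T}NV_j),\qquad j=1,\dots,r,$$
are regular, and $\mathcal L_r=\mathcal L$. A vector of $\mathcal L_{j-1}$ lies in $\mathcal L_j$ as soon as it satisfies the last defining equation of $\mathcal L_j$. Hence $d(\mathcal L_{j-1},\mathcal L_j)\le1$, and $\operatorname{len}(T)=r$.

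(b) For any SPT and any $a\notin\mathcal W$, the intersection $\mathcal L(a)\cap\mathcal L$ consists of the vectors $(y;0)$ with $[U\ \ a]^{\mathrm T}My=0$. Therefore
$$a\notin\mathcal W\quad\Longrightarrow\quad d(\mathcal L(a),\mathcal L)=r+1.\tag{4.2}$$
A chain can leave $\mathcal L_0$ only through some $\mathcal L(a)$ with $\det S(a)\ne0$. In case (b) this forces $a\notin\mathcal W$. So $\operatorname{len}(T)\ge r+2$, and the length is infinite if $\det S$ vanishes identically.

Suppose instead that $\det S(a)\ne0$ for some $a$. Choose an elementary $T_1$ with $T_1\mathcal L_0=\mathcal L(a)$, and let $Q_1$ be the polynomial it produces. Then $T'=T_1^{-1}T$ is an SPT for $Q_1$, and its space $\mathcal W'$ has dimension $r+1$.

The subspace $T_1^{-1}\mathcal L_0$ is regular for $Q_1$ and has distance one from $\mathcal L_0$. So, in the notation belonging to $Q_1$, it equals $\mathcal L(a')$ with $\det S(a')\ne0$. Its distance from $T'\mathcal L_0$ is $r$. By (4.2), applied to $T'$, we must have $a'\in\mathcal W'$. Part (a) gives $\operatorname{len}(T')=r+1$, and hence $\operatorname{len}(T)=r+2$. Here $r\le n-1$, because $a\notin\mathcal W$.

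It remains to decide when $\det S$ vanishes identically, that is, when
$$(a^{\mathrm T}Ca)^2=4(a^{\mathrm T}Ma)(a^{\mathrm T}Ka)\qquad\text{for all }a.$$
The form $a^{\mathrm T}Ma$ has rank at least two, so it is a square-free polynomial. It therefore divides $a^{\mathrm T}Ca$. Thus $C=-2\mu M$ for a real $\mu$, and then $K=\mu^2M$. The converse is clear. □

The bound $n+1$ is attained for every odd $n\ge3$. Take $Q=\lambda^2I+e_ne_n^{\mathrm T}$ and $U=[e_1\ \cdots\ e_{n-1}]$, and let $N$ be skew-symmetric and nonsingular.

## 5 Analyze the condition number

From now on, $f\lesssim g$ means $f\le\rho^cg$ for some absolute constant $c$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Thus $\|H^{\pm1}\|$, $\|G\|$, $\|A\|$, $|\lambda_i|$ and $\|v_i\|$ are all $\lesssim1$, and $|\lambda_1-\lambda_2|\asymp1$. Letting $\mu\to\infty$ shows that $\omega,\omega_X\lesssim1$.

For a neutral subspace put
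$$\sigma(\mathcal L)=\min_{\|v\|=1}\big(\operatorname{dist}(v,\mathcal L)^2+\operatorname{dist}(Av,\mathcal L)^2\big)^{1/2}\lesssim1.$$
This is the smallest singular value of a real matrix, so $v$ may be taken real or complex. It is positive exactly when $\mathcal L$ is regular.

**Lemma 5.1.** *(a) Every SPT satisfies $\kappa_2(T)\gtrsim1/\sigma(T\mathcal L_0)$.*

*(b) If $\|a\|=1$, then $\sigma(\mathcal L(a))\asymp\sigma_{\min}(S(a))$. If this is positive, there is an elementary SPT with*
$$T\mathcal L_0=\mathcal L(a),\qquad\|T^{-1}\|\lesssim1,\qquad\|T\|\lesssim1/\sigma_{\min}(S(a)),$$
*for which all singular values of $Y$ in (3.1) are $\asymp1$.*

*Proof.* For an orthonormal basis $Y$ of $\mathcal L$ we have $\|Y^{\mathrm T}Hv\|\asymp\operatorname{dist}(v,\mathcal L)$. For an arbitrary basis, (3.1) therefore gives
$$\|T^{-1}\|\asymp\|Y\|,\qquad\sigma_{\min}(Y)\,\sigma(\mathcal L)\lesssim\sigma_{\min}(T^{-1})\lesssim\|Y\|\,\sigma(\mathcal L).\tag{5.1}$$
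This proves (a).

For (b), write $v=(\zeta a+y_\perp;\ \xi a+x_\perp)$ with $x_\perp,y_\perp\perp a$, and put $(\eta_1;\eta_2)=S(a)(\zeta;\xi)$. By (3.2), (3.3) and $\|Ma\|\asymp1$,
$$\begin{aligned}\operatorname{dist}(v,\mathcal L(a))&\asymp\|x_\perp\|+|\eta_1+a^{\mathrm T}My_\perp|,\\ \operatorname{dist}(Av,\mathcal L(a))&\asymp\|y_\perp\|+|\eta_2+a^{\mathrm T}Cy_\perp+a^{\mathrm T}Kx_\perp|.\end{aligned}$$
Their sum is $\asymp\|x_\perp\|+\|y_\perp\|+\|S(a)(\zeta;\xi)\|$. Since $\|S(a)\|\lesssim1$, the first assertion follows.

The range of $Y_0(I-aa^{\mathrm T})$ is $\mathcal L_0\cap\mathcal L(a)$. Let $z$ be a unit vector of $\mathcal L(a)$ orthogonal to it, and take
$$Y=Y_0(I-aa^{\mathrm T})+za^{\mathrm T}.$$
Its singular values are $\asymp1$, and $Y-Y_0$ has rank one. Now apply Lemma 3.1(b) and (5.1). □

We next identify the deflations. Since $HA$ is symmetric and $\lambda_1\ne\lambda_2$, we have $v_1^{\mathrm T}Hv_2=0$. By (2.1), $v_1^{\mathrm T}Hv_1=-v_2^{\mathrm T}Hv_2=\lambda_1-\lambda_2$. Hence the vectors $v\in\operatorname{span}\{v_1,v_2\}$ with $v^{\mathrm T}Hv=0$ are the multiples of the two real vectors
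$$u_+=\frac{v_1+v_2}{|\lambda_1-\lambda_2|},\qquad u_-=\frac{v_1-v_2}{\lambda_1-\lambda_2}.$$
They satisfy $|u_\pm^{\mathrm T}Gu_\pm|=1$. Denote their lower blocks by $a_\pm$. Since $\widetilde x_i=Y^{\mathrm T}Hv_i$ and $\ker Y^{\mathrm T}H=T\mathcal L_0$,
$$T\text{ is a deflation}\iff T\mathcal L_0\text{ contains }u_+\text{ or }u_-.\tag{5.2}$$

Put
$$s=\lambda-\lambda_1,\qquad t=\lambda-\lambda_2,\qquad m=x_1^{\mathrm T}Mx_2,\qquad\beta_i=x_i^{\mathrm T}Mx_i-1.$$
The eigenvalue equations and (2.1) give
$$X^{\mathrm T}Q(\lambda)X=\begin{bmatrix}st+\beta_1s^2&mst\\mst&st+\beta_2t^2\end{bmatrix}.\tag{5.3}$$
The best single step is governed by the number
$$\delta=|m|+|1-\beta_1\beta_2|\lesssim1.$$

**Lemma 5.2.** *We have $\omega_X\asymp\delta$ and $\kappa^{(1)}\asymp1/\delta$. If $\delta>0$, there are an elementary SPT $T$ and a matrix $P$, with $\kappa_2(T)\lesssim1/\delta$ and $\kappa_2(P)\lesssim1$, such that $T(I_2\otimes P)$ transforms $Q$ to $Q_d\oplus(\pm p)$.*

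*Proof.* Dividing (5.3) by $p=st$ and putting $\tau=s/t$, we get
$$\omega_X=\inf_{\tau\ne0}\left\|\begin{bmatrix}1+\beta_1\tau&m\\m&1+\beta_2/\tau\end{bmatrix}\right\|.$$
The diagonal entries $d_1,d_2$ satisfy $1-\beta_1\beta_2=d_1+d_2-d_1d_2$. As $\omega_X\lesssim1$, this gives $\delta\lesssim\omega_X$. If $\delta\le\frac12$, the choice $\tau=-1/\beta_1$ gives $\omega_X\le\delta$. Otherwise $\omega_X\lesssim1\lesssim\delta$.

If $x_1,x_2$ are parallel, then $x_1=\pm x_2$ by (5.2), and (5.3) gives $|m|=1$. In this case $\delta\asymp1$, and we take $T=I$.

Otherwise $a_\pm\ne0$, and $u_\pm^{\mathrm T}Hu_\pm=0$ shows that $u_\pm\in\mathcal L(a_\pm)$. By (5.2), the deflations of length at most one are exactly the SPTs with subspace $\mathcal L(a_+)$ or $\mathcal L(a_-)$. Lemma 5.1 gives
$$\kappa^{(1)}\asymp\frac1{\max\{\sigma_+,\sigma_-\}},\qquad\sigma_\pm=\frac{\sigma_{\min}(S(a_\pm))}{\|a_\pm\|^2}\lesssim1.$$
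By (5.3) and the change of basis from $(\lambda,1)$ to $(s,t)$, the singular values of $S(a_\pm)$ are $\asymp$ those of
$$\Omega_\pm=\begin{bmatrix}\beta_1&1\pm m\\1\pm m&\beta_2\end{bmatrix},\qquad\det\Omega_\pm=\beta_1\beta_2-1-m^2\mp2m.$$
Thus $\max_\pm|\det\Omega_\pm|\asymp\delta$, and $\sigma_\pm\gtrsim|\det\Omega_\pm|$.

If $|m|\le\frac12$, then $\|\Omega_\pm\|\ge\frac12$. This implies $\|a_\pm\|\gtrsim1$ and $\sigma_\pm\lesssim|\det\Omega_\pm|$. If $|m|>\frac12$, then $\sigma_\pm\lesssim1\lesssim\delta$. In both cases $\max\{\sigma_+,\sigma_-\}\asymp\delta$. When $\delta>0$, we take $T$ from Lemma 5.1(b).

It remains to construct $P$. Let $u\in\{u_+,u_-\}$ lie in $\mathcal L=T\mathcal L_0$, and let $Y_1$ be an orthonormal basis of $\{y\in\mathcal L:u^{\mathrm T}Gy=0\}$. Since $|u^{\mathrm T}Gu|=1$ and $\|u\|\lesssim1$, the singular values of $[Y_1\ \ u]$ are $\asymp1$. The same holds for the basis $Y$ belonging to $T$. Hence $[Y_1\ \ u]=YP^{-\mathrm T}$ with $\kappa_2(P)\lesssim1$.

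The matrix $Y_1^{\mathrm T}H$ annihilates $u$ and $Au$, and therefore $v_1$ and $v_2$. So for the basis $[Y_1\ \ u]$, both transformed eigenvectors are multiples of $e_n$. Consequently $\widetilde Q(\lambda)e_n=p(\lambda)\widetilde Me_n=\pm p(\lambda)e_n$, and symmetry gives the block diagonal form. □

**Lemma 5.3.** *Every deflation satisfies $\sigma(T\mathcal L_0)\lesssim\omega$. Hence $\kappa^*\gtrsim1/\omega$.*

*Proof.* Let $u\in\{u_+,u_-\}$ lie in $\mathcal L=T\mathcal L_0$. Fix $\mu\notin\{\lambda_1,\lambda_2\}$ and put $\varepsilon=\|Q(\mu)\|/|p(\mu)|$. We show that $\sigma(\mathcal L)\lesssim\varepsilon$. If $|\mu|$ exceeds a suitable fixed power of $\rho$, then $\varepsilon\gtrsim1$ and there is nothing to prove. So assume $|\mu|\lesssim1$.

By regularity, $\mathcal L+\mathbb C\,Au$ has dimension $n+1$. It therefore contains a unit vector
$$v=(\mu x;x)=y+\gamma Au,\qquad y\in\mathcal L.$$
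By (3.3), $(A-\mu I)v=(-M^{-1}Q(\mu)x;0)$. From $(\lambda_i-\mu)v_i^{\mathrm T}Hv=v_i^{\mathrm T}H(A-\mu I)v$ we get
$$|v_i^{\mathrm T}Hv|\lesssim\frac{\|Q(\mu)\|}{|\mu-\lambda_i|}\lesssim\varepsilon.$$
Thus $|\gamma|=|u^{\mathrm T}Hv|\lesssim\varepsilon$, and so $\operatorname{dist}(v,\mathcal L)\lesssim\varepsilon$. Finally,
$$\operatorname{dist}(Av,\mathcal L)\le|\mu|\operatorname{dist}(v,\mathcal L)+\|(A-\mu I)v\|\lesssim\varepsilon.$$
The bound on $\kappa^*$ follows from Lemma 5.1(a). □

## 6 Find the pivot

Since $\delta\ge|m|$, it suffices to find a well conditioned preliminary step after which $|m|\gtrsim\omega$. An elementary step replaces $m$ by a Schur complement.

**Lemma 6.1.** *Let $T$ be an SPT with $T\mathcal L_0=\mathcal L(b)$, and put $f_i=\big(b^{\mathrm T}Mx_i;\ b^{\mathrm T}(\lambda_iM+C)x_i\big)$. Then*
$$\widetilde m(b):=\widetilde x_1^{\mathrm T}\widetilde M\widetilde x_2=m-f_1^{\mathrm T}S(b)^{-1}f_2.$$

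*Proof.* Put $(\zeta;\xi)=-S(b)^{-1}f_2$ and $v=(x_2+\zeta b;\ \xi b)$. By (3.2) and (3.3), the two rows of $S(b)(\zeta;\xi)+f_2=0$ say that $v\in\mathcal L(b)$ and $Av-v_2\in\mathcal L(b)$.

Write $v=Yh$. Then $Y^{\mathrm T}GYh=Y^{\mathrm T}Hv_2=\widetilde x_2$, so $h=\widetilde M\widetilde x_2$. Therefore
$$\widetilde m(b)=\widetilde x_1^{\mathrm T}h=v_1^{\mathrm T}Hv=m+f_1^{\mathrm T}(\zeta;\xi).\qquad\square$$

**Lemma 6.2.** *If $\delta\le\frac12$, there is a real unit vector $b$ such that*
$$\sigma_{\min}(S(b))\gtrsim1\qquad\text{and}\qquad\omega\lesssim\delta+|\widetilde m(b)|.$$

*Proof.* First we choose a convenient basis of linear polynomials. Since $|\beta_1\beta_2|\ge\frac12$, we have $|\beta_1|\asymp|\beta_2|\asymp1$. Put $l=\beta_1s+t$. Then $(l;s)=R\,(\lambda;1)$, where the $2\times2$ matrix $R$ satisfies $\|R^{\pm1}\|\lesssim1$. Expand
$$Q(\lambda)=l^2F+ls\,E+s^2Z,\qquad\frac{Q(\lambda)x_i}{\lambda-\lambda_i}=l\,k_i+s\,z_i.$$
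The matrices $F,E,Z$ are complex symmetric. They and the vectors $k_i,z_i$ have norms $\lesssim1$. As $s/t\to-1/\beta_1$ we have $Q/p\to-Z/\beta_1$. Hence
$$\omega\lesssim\|Z\|.\tag{6.1}$$

Regard these matrices and vectors as forms in $b$, so that $Z(b)=b^{\mathrm T}Zb$, $k_i(b)=b^{\mathrm T}k_i$, and so on. Define the quartic forms
$$\begin{aligned}D(b)&=F(b)Z(b)-\tfrac14E(b)^2,\\ \Phi(b)&=Z(b)k_1(b)k_2(b)-\tfrac12E(b)\big[k_1(b)z_2(b)+k_2(b)z_1(b)\big]+F(b)z_1(b)z_2(b).\end{aligned}$$
We have $b^{\mathrm T}Q(\lambda)x_i=(\lambda-\lambda_i)\,(\lambda;1)^{\mathrm T}f_i$, so
$$S(b)=R^{\mathrm T}\begin{bmatrix}F(b)&\frac12E(b)\\\frac12E(b)&Z(b)\end{bmatrix}R,\qquad f_i=R^{\mathrm T}\begin{bmatrix}k_i(b)\\z_i(b)\end{bmatrix}.$$
Thus $|\det S(b)|\asymp|D(b)|$. For real $b$ with $D(b)\neq0$, Lemma 6.1 gives
$$\widetilde m(b)=m-\Phi(b)/D(b).\tag{6.2}$$

Next we reduce to three variables. Choose a real unit vector $w$ with $|Z(w)|\ge\frac12\|Z\|$. A dominant eigenvector of the real part or of the imaginary part of $Z$ will do. Let $\mathcal U=\operatorname{span}\{a_+,a_-,w\}$, whose complexification contains $x_1$ and $x_2$.

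For a form $f$, let $\|f\|_{\mathcal U}$ be the maximum of $|f|$ on the real unit sphere of $\mathcal U$. On forms of degree at most eight in at most three variables, this norm is equivalent to the largest modulus of a coefficient in an orthonormal basis. By compactness,
$$\|fg\|_{\mathcal U}\asymp\|f\|_{\mathcal U}\|g\|_{\mathcal U}\qquad(\deg fg\le8).\tag{6.3}$$
The constants in both statements are absolute.

We now bound $\|Z\|$ in terms of $\Phi$. By (5.3),
$$x_1^{\mathrm T}Qx_1=ls,\qquad x_1^{\mathrm T}Qx_2=mst,\qquad x_2^{\mathrm T}Qx_2=t\big(\beta_2l+(1-\beta_1\beta_2)s\big),$$
where $t=l-\beta_1s$. So the forms take the following values, up to errors $\lesssim\delta$.

| $b$ | $F$ | $E$ | $Z$ | $k_1$ | $k_2$ | $z_1$ | $z_2$ |
|---|---|---|---|---|---|---|---|
| $x_1$ | $0$ | $1$ | $0$ | $1$ | $0$ | $0$ | $0$ |
| $x_2$ | $\beta_2$ | $-1$ | $0$ | $0$ | $\beta_2$ | $0$ | $0$ |

Moreover $k_1(x_1)=1$, $k_2(x_2)=\beta_2$ and $D(x_1)=-\frac14$ hold exactly. Hence
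$$\|k_1\|_{\mathcal U},\ \|k_2\|_{\mathcal U},\ \|D\|_{\mathcal U}\gtrsim1.\tag{6.4}$$

Differentiate $\Phi$ at $x_1$ and at $x_2$ along a unit vector $h\in\mathcal U$. At either point, three of the four products in $\Phi$ contain at least two factors that are $\lesssim\delta$. Therefore
$$\big|\partial_h\Phi(x_1)+\tfrac12z_2(h)\big|\lesssim\delta,\qquad\big|\partial_h\Phi(x_2)-\tfrac12\beta_2z_1(h)\big|\lesssim\delta.$$
It follows that $\|z_i\|_{\mathcal U}\lesssim\delta+\|\Phi\|_{\mathcal U}$ for $i=1,2$. Every product in $\Phi$ except the first contains $z_1$ or $z_2$. So the form $Z(b)k_1(b)k_2(b)$ obeys the same bound. By (6.1), (6.3), (6.4) and the choice of $w$,
$$\omega\lesssim\|Z\|\lesssim\delta+\|\Phi\|_{\mathcal U}.\tag{6.5}$$

Finally, let $b$ maximize $|D\Phi|$ on the unit sphere of $\mathcal U$. If $\Phi$ vanishes on $\mathcal U$, maximize $|D|$ instead. By (6.3) and (6.4),
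$$|D(b)|\gtrsim1,\qquad|\Phi(b)|\gtrsim\|\Phi\|_{\mathcal U}.$$
The first inequality gives $\sigma_{\min}(S(b))\gtrsim1$. By (6.2), $|\Phi(b)|\lesssim\delta+|\widetilde m(b)|$. Together with (6.5), this proves the lemma. □

*Proof of Theorem 2.2.* Lemma 5.2 gives the estimates for $\kappa^{(1)}$, and Lemma 5.3 gives the lower bound for $\kappa^*$. It remains to construct $T_1,T_2,P$ when $\omega>0$.

Suppose that $\delta>\frac12$, or that the vector $b$ of Lemma 6.2 has $|\widetilde m(b)|\le\delta$. Then $\omega\lesssim\delta$. We take $T_1=I$ and apply Lemma 5.2.

Otherwise $|\widetilde m(b)|\gtrsim\omega$. Lemma 5.1(b) gives an elementary $T_1$ with $T_1\mathcal L_0=\mathcal L(b)$ and $\|T_1^{\pm1}\|\lesssim1$. The transformed eigenpairs are still real or conjugate, and they still satisfy (2.1), because $v_i^{\mathrm T}Hv_i$ is invariant.

The norms of $\widetilde H^{\pm1}$, $\widetilde G$ and $\widetilde x_i$ are $\lesssim1$. So the new value of $\rho$ is at most a fixed power of the old one. The new value of $\delta$ is at least $|\widetilde m(b)|\gtrsim\omega$. Lemma 5.2, applied to $\widetilde Q$, now supplies $T_2$ and $P$. □

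**Example 6.1 (One Step Versus Two).** For $|\epsilon|\le1$ let
$$Q_\epsilon(\lambda)=\begin{bmatrix}2\lambda(\lambda-1)&\epsilon(\lambda^2-1)&2(\lambda-1)\\\epsilon(\lambda^2-1)&2\lambda(\lambda+1)&0\\2(\lambda-1)&0&2\lambda^2\end{bmatrix}.$$
The eigenpairs $(1,e_1)$ and $(-1,e_2)$ satisfy (2.1), the leading coefficient is positive definite, and $\rho\le4$. Since
$$\det Q_0(\lambda)=8\lambda(\lambda^2-1)(\lambda^3-\lambda+1),$$
all six eigenvalues stay simple and separated as $\epsilon\to0$.

Here $\beta_1=\beta_2=1$ and $m=\epsilon$, so $\delta=|\epsilon|$. Thus $\kappa^{(1)}$ has the order $1/|\epsilon|$, and at $\epsilon=0$ no single elementary SPT deflates the pair.

On the other hand, the $(1,1)$ and $(1,3)$ entries of $Q_\epsilon/p$ add up to $2$. Hence $\omega\ge1$, and $\kappa^{(2)}$ is bounded uniformly in $\epsilon$. An explicit pivot direction is $b=e_2+e_3$, for which
$$S(b)=\begin{bmatrix}4&1\\1&0\end{bmatrix},\qquad f_1=(\epsilon;2+\epsilon),\qquad f_2=(2;0),\qquad\widetilde m(b)=-4-\epsilon.$$

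## 7 Concluding remarks

A single elementary step is ill conditioned when $X^{\mathrm T}QX/p$ nearly vanishes at some point. For bounded $\rho$, the deflation problem itself is ill conditioned only when the whole matrix $Q/p$ nearly vanishes. Tuning the parameters of one step cannot close this gap, but one pivoting step does.

The number $\delta$ detects the difficulty from $X^{\mathrm T}MX$ alone. For example, if $M$ is definite and the pair is nonreal, then $|m|=|x_1^{\mathrm T}M\overline{x_1}|\gtrsim1$, and no pivot is needed. When a pivot is needed, it can be found by a search in a subspace of dimension at most three, once the vector $w$ is known.

We have not optimized the exponent $c$, and we do not claim that $\kappa^{(2)}=\kappa^*$. We have also not treated nonsymmetric polynomials, rounding errors, or the growth of $\rho$ when many pairs are deflated in succession.

## References

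[1] M. T. Chu and S.-F. Xu. Spectral decomposition of real symmetric quadratic $\lambda$-matrices and its applications. *Math. Comp.*, 78:293–313, 2009.

[2] S. D. Garvey, M. I. Friswell, and U. Prells. Co-ordinate transformations for second order systems, Parts I and II. *J. Sound Vib.*, 258:885–909 and 911–930, 2002.

[3] S. D. Garvey, F. Tisseur, and S. Wang. A parametrization of structure-preserving transformations for matrix polynomials. MIMS EPrint 2022.12, The University of Manchester, 2022.

[4] I. Gohberg, P. Lancaster, and L. Rodman. *Matrix Polynomials*. Academic Press, 1982.

[5] P. Lancaster and U. Prells. Inverse problems for damped vibrating systems. *J. Sound Vib.*, 283:891–914, 2005.

[6] X. Liang. Note on finding an optimal deflation for quadratic matrix polynomials. *CSIAM Trans. Appl. Math.*, 2(2):336–356, 2021.

[7] J. McCammond and G. Paolini. Factoring isometries of quadratic spaces into reflections. arXiv:2103.02507, 2021.

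[8] Y. Nakatsukasa, L. Taslaman, F. Tisseur, and I. Zaballa. Reduction of matrix polynomials to simpler forms. *SIAM J. Matrix Anal. Appl.*, 39:148–177, 2018.

[9] P. Scherk. On the decomposition of orthogonalities into symmetries. *Proc. Amer. Math. Soc.*, 1:481–491, 1950.

[10] F. Tisseur, S. D. Garvey, and C. Munro. Deflating quadratic matrix polynomials with structure preserving transformations. *Linear Algebra Appl.*, 435:464–479, 2011.
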